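# How Conditional Value-at-Risk Splits the Atom at an Optimal Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** When conditional value-at-risk (CVaR) is minimized over $N$ independently sampled scenarios, several scenarios typically tie at the value-at-risk, and part of the resulting probability atom is assigned to the tail. The law of that part is determined for linear losses and for convex problems whose feasible sets are bounded and stay away from the origin. Given that $D$ scenarios tie, it is asymptotically Eulerian, the law of a rounded sum of $D-1$ uniform variables. For a fixed number of assets, this holds for every scenario density with finite variance, uniformly over the problems. It extends to nondegenerate solutions under CVaR constraints with separated thresholds. For normal scenarios, a fixed confidence level above $1/2$ and $o(N)$ assets, the asymptotic distance from the Eulerian law is computed for every such minimization problem. It vanishes exactly when $D=o(N^{2/3})$ in probability.

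**Key Words:** Conditional value-at-risk, upper and lower CVaR, probability atoms, scenarios, Eulerian numbers, portfolio optimization

## 1 Introduction

A scenario model has a probability atom at its value-at-risk, or VaR. Rockafellar and Uryasev [13] showed that the treatment of this atom decides whether a tail expectation is coherent. Leaving it out of the tail gives the upper value $\mathrm{CVaR}^+$, and putting it in gives the lower value $\mathrm{CVaR}^-$. Neither is coherent. The coherent measure, CVaR, splits the atom.

For a portfolio chosen in advance and scenarios sampled from a density, the atom is a single scenario and its split is a matter of arithmetic. Optimization changes this, because it drives scenarios into a tie. In the index tracking example of [13], fourteen of the 600 scenarios tie at the VaR, and the weight of six of them goes to the tail. Why six? More generally, where does the optimized CVaR fall between its lower and upper variants?

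One might expect the answer to depend on the distribution of returns and on the constraints. We show that asymptotically it depends on them only through the number $D$ of tied scenarios. Suppose the tail has the weight of a whole number of scenarios and $D\ge2$. The chance that the weight of $j$ tied scenarios goes to the tail then approaches the chance that a random permutation of $D-1$ objects has $j-1$ descents. For a fixed number of assets, the scenarios need only be independent draws from a density with finite variance. The convergence is uniform over all convex constraints and penalties that keep the portfolio bounded and away from zero. One consequence is a formula, with error $o(1/N)$, for the probability that the optimized VaR is exceeded out of sample.

We then ask how many assets the law can tolerate. For normal scenarios with $o(N)$ assets and a confidence level above $1/2$, we compute the asymptotic total variation distance from the Eulerian law. It is the expectation of an explicit function of $D^{3/2}/N$, and this function is the same for all the problems.

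The closest earlier work concerns quantile regression, which is linked to CVaR minimization in [3]. Koenker and Bassett [10] gave the deterministic range of the number of residuals of each sign, and derived the law of the estimator by a local limit calculation. Knight [9] found the limiting distribution of the covariates in the optimal basis. For regular regression models of fixed dimension, such calculations already point to uniformly distributed multipliers, and we do not claim that idea. They rest on an expansion about a unique population optimum with a nonsingular Hessian. Our argument uses an exact symmetry of the sampled problem and makes no reference to a population optimum.

The discrepancy in the residual count appears as a bias term in Franguridi, Gafarov and Wüthrich [5]. Bai, Mei, Wang and Xiong [2] and Gibbs, Cherian and Candès [7] obtain first-order limits for coverage, and in [7] for dual variables, when the dimension is proportional to $N$. Ramponi and Campi [11] give a distribution-free exceedance law for a related threshold in CVaR minimization. To our knowledge, neither the universal law of the split nor its range of validity has been established before.

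Background on convex analysis can be found in [12], on local limit theorems in [4], and on the Kac–Rice formula in [1].

## 2 The Atom at an Optimum

Let $y_1,\dots,y_N$ be independent copies of a random vector $y\in\mathbb R^n$ having a density, and let $Y$ be the matrix with these rows. Scenario $i$ has weight $1/N$ and gives the portfolio $x$ the loss $y_i\cdot x$. For a confidence level $\alpha\in(0,1)$ we put
$$k=(1-\alpha)N,$$
which need not be an integer. We assume throughout that $k\ge n+1$.

The VaR $\zeta_\alpha(x)$ is the $(\lfloor k\rfloor+1)$th largest loss. By [13, Theorem 10] and linear programming duality, the CVaR $\phi_\alpha(x)$ satisfies
$$k\phi_\alpha(x)=\min_\zeta\Big\{k\zeta+\sum_i[y_i\cdot x-\zeta]^+\Big\}=\max_{q\in\mathcal H}\,q\cdot Yx,\tag{1}$$
where $\mathcal H=\{q\in[0,1]^N\mid\sum_iq_i=k\}$. Our basic problem is
$$\text{minimize}\quad g(x)+\phi_\alpha(x).\tag{2}$$
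Here $g$ is *admissible*, meaning that it is a closed proper convex function whose domain is bounded and has closure not containing $0$. A budget equation with position limits is a typical domain.

**Definition 1** (atom and split). *At a portfolio $x$ with VaR $\zeta$, let*
$$B=\{i\mid y_i\cdot x=\zeta\},\qquad D=|B|,\qquad K=|\{i\mid y_i\cdot x>\zeta\}|.$$
*The split of the atom is $J=k-K\in[0,D)$.*

The weight of VaR in the representation of CVaR in [13, Proposition 6] is $\lambda_\alpha(x)=J/k$. The upper CVaR $\phi_\alpha^+$, the CVaR and the lower CVaR $\phi_\alpha^-$ exceed $\zeta$ by $\sum_i[y_i\cdot x-\zeta]^+$ divided by $K$, $k$ and $K+D$, respectively. For $K>0$, therefore,
$$\frac{\phi_\alpha^+-\phi_\alpha}{\phi_\alpha^+-\phi_\alpha^-}=\frac JD\cdot\frac{K+D}{k}.\tag{3}$$

The maximizers in (1) have $q_i=1$ above the VaR and $q_i=0$ below it. Their remaining weights $\theta=(q_j)_{j\in B}$ add up to $J$. The subgradients of $k\phi_\alpha$ at $x$ are the corresponding vectors
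$$G=Y^{\mathsf T}q=\sum_{y_i\cdot x>\zeta}y_i+\sum_{j\in B}\theta_jy_j.\tag{4}$$
The portfolio $x$ solves (2) exactly when one of them has $-G\in k\,\partial g(x)$. In that case $(x,q)$ is a saddle point of $kg(x)+q\cdot Yx$.

**Definition 2** (Eulerian law). *For $D\ge2$ let*
$$\Theta_D=\Big\{\theta\in(0,1)^D\;\Big|\;k-\sum_j\theta_j\in\mathbb Z\Big\}.$$
*Let $\theta^*\in\Theta_D$ have its first $D-1$ coordinates independent and uniform on $(0,1)$, the last being determined by them. For $D=1$, let $\Theta_1$ consist of the single point $\theta^*=k-\lfloor k\rfloor$. The Eulerian law is the law of*
$$J^*=\sum_j\theta_j^*=k-\lfloor k-\theta_1^*-\dots-\theta_{D-1}^*\rfloor.$$

For integer $k$ and $D\ge2$, a classical identity [14] gives
$$P\{J^*=j\}=\frac{A(D-1,j-1)}{(D-1)!},\qquad j=1,\dots,D-1,\tag{5}$$
where $A(m,i)$ counts the permutations of $m$ objects with $i$ descents. Other values of $k$ give the Euler–Frobenius distributions of [8].

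When $D$ is the atom size at an optimum, we draw $\theta^*$ independently of the sample given $D$. For problem (2), we write $\Delta_N$ for the total variation distance between the laws of $(D,J)$ and $(D,J^*)$.

**Proposition 3** (nondegeneracy). *Almost surely, problem (2) has exactly one saddle point $(x,q)$, the tied scenarios are affinely independent, $D\le n$, and $\theta\in\Theta_D$. In particular, $\phi_\alpha^-<\phi_\alpha<\phi_\alpha^+$ at the optimum whenever $D\ge2$.*

**Proof.** Saddle points exist by compactness. Almost surely any $n+1$ scenarios are affinely independent. Since $x\ne0$, the tied ones lie in a hyperplane, so $D\le n$.

Adding a vector $v$ to every scenario adds $v\cdot x$ to the objective. The optimal value is finite and concave in $v$, and every optimal $x$ is a supergradient of it. The solution is thus unique for almost every $v$, and by Fubini's theorem for almost every $Y$. The same holds with $\mathcal H$ replaced by any of its faces.

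The saddle value $\mathcal V(Y)$ is Lipschitz, hence differentiable almost everywhere. Take a point of differentiability where $x$ is unique, and a saddle point $(x,q)$. If $x_t$ solves the problem with data $Y+tY'$, then $x_t\to x$ as $t\to0$, and
$$\mathcal V(Y+tY')\ge kg(x_t)+q\cdot(Y+tY')x_t\ge\mathcal V(Y)+t\,q\cdot Y'x_t.$$
Using both signs of $t$ gives $\nabla\mathcal V(Y)=qx^{\mathsf T}$. This determines $q$.

Finally, fix disjoint index sets $I_0,I_1$ with $|I_1|\ge2$. Restrict $q$ to the face where it is $0$ on $I_0$ and $1$ on $I_1$. The solution of the restricted problem depends only on $\sum_{i\in I_1}y_i$ and the scenarios outside $I_0\cup I_1$. Given these, $y_i-y_j$ has a density whenever $i\in I_0\cup I_1$ and $j\ne i$. Almost surely, then, no such pair is tied at that solution.

The saddle point of (2) is also a saddle point on the face defined by its own zeros and ones, and $K>k-n\ge1$. Hence a scenario of weight $0$ or $1$ ties with no other. For $D\ge2$ this gives $\theta\in\Theta_D$ and $K<k<K+D$. □

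The size of the atom is often visible from the portfolio. Suppose $g$ is affine near the optimum on an $m$-dimensional affine set through it. Then almost surely
$$D\ge m+1.\tag{6}$$
Otherwise the ties would persist along a line in that set. The objective would be locally affine on the line, contradicting uniqueness.

For fully invested long-only portfolios with $g$ linear on the simplex, it follows that $D$ is the number of assets held. The upper bound comes from general position in the coordinates of those assets.

## 3 Exchange Rule and the Eulerian Law

The symmetry behind the Eulerian law is also present when risk is shaped at several levels, as in [13, Theorem 16]. We therefore work with the problem
$$\begin{aligned}\text{minimize}\quad&g(x)+\frac\gamma N\sum_i|y_i\cdot x-b|+\sum_{j=1}^l\kappa_j\phi_{\alpha_j}(x)\\ \text{subject to}\quad&\phi_{\alpha_j}(x)\le\omega_j,\qquad j=1,\dots,l,\end{aligned}\tag{7}$$
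where $g$ is admissible, $\gamma\ge0$, $\kappa_j\ge0$ and $\omega_j\in(-\infty,\infty]$. We examine the atom at the level $\alpha=\alpha_1$. The *other thresholds* are the values $\zeta_{\alpha_j}(x)$ for $j\ge2$, together with $b$ if $\gamma>0$.

A *multiplier system* at a feasible $x$ consists of numbers $\mu_j\ge0$, vanishing for inactive constraints, and vectors $p_0,\dots,p_l$. The vector $p_0$ is a subgradient of the tracking term, and
$$p_j\in(\kappa_j+\mu_j)\partial\phi_{\alpha_j}(x)\quad(j\ge1),\qquad-(p_0+\dots+p_l)\in\partial g(x).$$
These systems form a convex set, and the existence of one implies that $x$ is optimal.

**Definition 4** (regular sample). *A sample is regular if the following conditions hold.*

(a) *Problem (7) has exactly one solution $x$ and exactly one multiplier system.*

(b) *The tied scenarios are affinely independent, $\kappa_1+\mu_1>0$, and $p_1=(\kappa_1+\mu_1)G/k$ with $G$ as in (4) and $\theta\in\Theta_D$.*

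(c) *The other thresholds differ from $\zeta=\zeta_\alpha(x)$.*

For problem (2), almost every sample is regular by Proposition 3. For (7), we treat regularity as a condition on the sample.

Let $\underline\zeta<\zeta<\overline\zeta$ be the nearest other thresholds, taken to be infinite if absent. They bound the slabs
$$R^+=\{y\mid\zeta<y\cdot x<\overline\zeta\},\qquad R^-=\{y\mid\underline\zeta<y\cdot x<\zeta\}.$$
The *record* $I$ of a regular sample lists $x$, the multiplier system, all thresholds, the scenarios tied at each, and the numbers of exceedances of the other thresholds. It determines $D$, the two slabs and the CVaR $G\cdot x/k$.

**Proposition 5** (exchange rule). *Alter a regular sample by moving scenarios within $R^+\cup R^-$, keeping their total sum fixed. Suppose that for some $\theta'\in\Theta_D$ the vector*
$$\sum_{y_i\in R^+}(1,y_i)+\sum_{j\in B}\theta_j(1,y_j)\tag{8}$$
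*is unchanged when the new sample and $\theta'$ are substituted. Then the new sample is regular, has the same record, and has weights $\theta'$.*

**Proof.** The moved scenarios stay strictly on one side of each other threshold, and their number and sum are unchanged. The tracking term and the functions $\phi_{\alpha_j}$ for $j\ge2$ are therefore unchanged near $x$.

The first coordinate of (8) shows that $\zeta$ is still the VaR, and the remaining coordinates show that $G$ is unchanged. Let $L$ be the subspace of portfolios under which the scenarios in $B$ have equal losses. For both samples, $k\phi_\alpha(x')=G\cdot x'$ when $x'\in L$ is near $x$. For both, $k\,\partial\phi_\alpha(x)$ is a neighborhood of $G$ in $G+L^\perp$, because $\theta,\theta'\in\Theta_D$.

Thus $x$ remains feasible and the old multiplier system remains valid. Since $\kappa_1+\mu_1>0$, the two sets of multiplier systems agree near this one. By convexity it is still the only one.

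Any solution $x'$ of the new problem gives equality in each subgradient inequality supplied by the multiplier system. In particular, $k\phi_\alpha(x')=G\cdot x'$. We also have $k\phi_\alpha(x')\ge(G+v)\cdot x'$ for all small $v\in L^\perp$, so $x'\in L$. The two problems coincide on $L$ near $x$. Hence $x$ is an isolated solution, and by convexity the only one. □

The weights $\theta$ can thus be traded against the number and sum of the neighboring scenarios. Those totals fluctuate on the scale $\sqrt N$, so the trade hardly changes the likelihood.

**Theorem 6** (Eulerian law). *Fix $n$, a scenario density with $E|y|^2<\infty$, and $\varepsilon>0$. Let $\Omega$ be the event that the sample is regular and that each of $R^+,R^-$ has probability at least $\varepsilon$ under this density. There are numbers $\delta_N\to0$, depending only on the density and $\varepsilon$, such that*
$$\big|E\{\psi(I,\theta);\Omega\}-E\{\psi(I,\theta^*);\Omega\}\big|\le\delta_N$$
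*for every problem (7) and every measurable $\psi$ with values in $[0,1]$.*

**Proof.** Choose $r$ so large that the set where both $|y|$ and the density are at most $r$ has probability above $1-\varepsilon/3$. Cut this set into finitely many Borel pieces of diameter below $\delta$, and discard those of probability zero.

A piece meeting both a slab and its complement lies within $\delta$ of one of two hyperplanes. Such pieces have total probability at most $4\delta r(2r)^{n-1}$, which is below $\varepsilon/3$ for small $\delta$. Every slab of probability at least $\varepsilon$ then contains a piece. Number the pieces, and on $\Omega$ select the first one contained in $R^+$ and the first one contained in $R^-$. This selection depends only on $I$.

Fix distinct pieces $E^+,E^-$. Condition on the scenarios outside them, including their indices. Let $M^\pm$ and $\Sigma^\pm$ be the number and the sum of the scenarios in $E^\pm$, so that $M^++M^-$ is now fixed. The vector
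$$z=(M^+,\Sigma^+,\Sigma^-)\in\mathbb Z\times\mathbb R^{2n}$$
has a conditional density $p(z)$ where $M^\pm>0$. It is a binomial probability multiplied by convolution powers of two bounded, compactly supported densities.

Fix $a>0$. Since $E|y|^2<\infty$, there are $\varepsilon_N\to0$ such that $\max_i|y_i|\le\varepsilon_N\sqrt N$ with probability tending to one. Call a sample *typical* if this bound holds and the count and sum in every piece are within $a\sqrt N$ of their expectations. By Chebyshev's inequality, the probability of an atypical sample is $O(a^{-2})+o(1)$.

The local limit theorem states that standardized convolution powers of a bounded density with finite variance converge uniformly to the normal density [4, Theorem 19.1]. Together with the de Moivre–Laplace theorem, it gives
$$p(z+v)=(1+o(1))\,p(z)\tag{9}$$
uniformly for typical $z$ and for $v\in\mathbb Z\times\mathbb R^{2n}$ with $|v|=O(1+\varepsilon_N\sqrt N)$.

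Now fix also the tied set $B$, among the conditioned scenarios. We may suppose $2\le D\le n$, since $\theta=\theta^*$ when $D=1$. Let $\mathcal A$ be the set of values $z$ coming from samples in $\Omega$ with this tied set and with selected pieces $E^\pm$. Let $\mathcal A_0$ be the part coming from typical samples. Proposition 5, applied with $\theta'=\theta$, shows that $z$ determines whether a sample is of this kind. It also shows that $z$ determines $I=I(z)$ and $\theta=\theta(z)$.

Consider the group $\Gamma=\{\eta\in\mathbb R^D\mid\sum_j\eta_j\in\mathbb Z\}$. Give it Lebesgue measure in the first $D-1$ coordinates and counting measure in the last. For $\eta\in\Gamma$ put
$$v(\eta)=\Big(\sum_j\eta_j,\ \sum_j\eta_jy_j,\ -\sum_j\eta_jy_j\Big),$$
with sums over $B$.

Suppose $z\in\mathcal A_0$ and $\theta(z)-\eta\in\Theta_D$. Then (9) applies to $z'=z+v(\eta)$. In particular $p(z')>0$ for large $N$, so $z'$ comes from some sample. Proposition 5 yields
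$$z'\in\mathcal A,\qquad I(z')=I(z),\qquad\theta(z')=\theta(z)-\eta.$$
For each $\eta$, translation invariance therefore gives
$$\begin{aligned}&\int_{\mathcal A}\psi\big(I(z'),\theta(z')+\eta\big)\,\mathbf 1_{\Theta_D}\big(\theta(z')+\eta\big)\,p(z')\,dz'\\&\qquad\ge(1-o(1))\int_{\mathcal A_0}\psi\big(I(z),\theta(z)\big)\,\mathbf 1_{\Theta_D}\big(\theta(z)-\eta\big)\,p(z)\,dz.\end{aligned}$$

Integrate over $\eta$. Each of the maps $\eta\mapsto\theta\pm\eta$ carries the measure on $\Gamma$ to a measure whose restriction to $\Theta_D$ is the law of $\theta^*$. Summing over $B$, removing the conditioning and summing over the pairs of pieces, we get
$$E\{\psi(I,\theta^*);\Omega\}\ge E\{\psi(I,\theta);\Omega\}-O(a^{-2})-o(1).$$
Neither error depends on the problem or on $\psi$. Let $a$ grow slowly, and apply the same inequality to $1-\psi$. □

**Corollary 7** (universality in CVaR minimization). *Fix $n$ and a scenario density with finite variance. For problem (2), the total variation distance between $(I,\theta)$ and $(I,\theta^*)$ tends to zero. In particular, $\Delta_N\to0$. The convergence is uniform over all admissible $g$ and over $\alpha$ in compact subsets of $(0,1)$.*

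**Proof.** The sample is almost surely regular. The slabs are half-spaces containing $k+O(1)$ and $N-k+O(1)$ scenarios. By the Glivenko–Cantelli theorem for half-spaces, $P(\Omega)\to1$ uniformly when $\varepsilon$ is small. □

Given $D$, the split is thus asymptotically independent of the optimal portfolio, its VaR, its CVaR and the tied scenarios. By (3), the relative position of CVaR between its two variants behaves like $J^*/D$. The law also has a consequence outside the sample.

**Corollary 8** (out-of-sample exceedances). *Under the assumptions of Corollary 7, let $x$ solve (2) and let $y_{N+1}$ be a new scenario. With the same uniformity,*
$$P\{y_{N+1}\cdot x>\zeta_\alpha(x)\}=\frac{k+\frac12E\{D\}+\big(\frac12-k+\lfloor k\rfloor\big)P\{D=1\}}{N+1}+o(1/N).$$

**Proof.** We use the standard leave-one-out argument; cf. [6, 7]. Mark with primes the problem with $N+1$ scenarios and the same $g$ and $k$. Adding or deleting a scenario strictly below the VaR leaves the objective unchanged near the optimum. Almost surely, then, scenario $N+1$ is below the VaR in one problem exactly when it is in the other, and in that case $D=D'$.

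Let $\xi$ be the exceedance probability given the first $N$ scenarios. Exchangeability gives, for each $d$,
$$E\{1-\xi;\,D=d\}=E\Big\{1-\frac{K'+D'}{N+1};\,D'=d\Big\}.$$
Both integrands are bounded and equal $\alpha+o(1)$ in probability, so $P\{D'=d\}=P\{D=d\}+o(1)$. Summing over $d$ gives
$$(N+1)E\{\xi\}=k+E\{D'-J'\}.$$
Corollary 7 lets us replace $J'$ by an Eulerian variable, with error $o(1)$. Its mean is $D'/2$ when $D'\ge2$, because every coordinate of $\theta^*$ is uniform. When $D'=1$, it equals $k-\lfloor k\rfloor$. □

## 4 Normal Scenarios with Many Assets

When the atom grows with $N$, small biases in the individual weights can accumulate in their sum. For normal scenarios this effect can be computed. Let $\Phi$ be the standard normal distribution function, and put
$$\tau_\alpha=\Phi^{-1}(\alpha),\qquad c_\alpha=\tau_\alpha/\Phi'(\tau_\alpha).$$

We first suppose that the scenarios are standard normal and that the conjugate $h=(kg)^*$ is smooth. Both restrictions will be removed. The optimality condition for (2) is then $x=\nabla h(-G)$. The quantities
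$$u=x/|x|,\qquad S=u\cdot G,\qquad G^\perp=G-Su$$
are therefore functions of $G$. Given $D$ and $S$, define for $r\in\mathbb R^{N-D}$
$$\tau(r)=\frac1k\Big(S-\sum_i[r_i]^+\Big),\qquad\rho(r)=\exp\Big\{-\frac D2\tau(r)^2-\frac12\sum_i(\tau(r)+r_i)^2\Big\}.$$
Let $W(K)$ be the integral of $\rho$ over the set $O_K$ where exactly $K$ coordinates are positive.

**Proposition 9** (exact conditional law). *In this setting, given $D\ge2$ and $G$, the density of $\theta$ with respect to the law of $\theta^*$ is proportional to*
$$W(K)\;Q^{-(n-1)/2}e^{-|G^\perp|^2/(2Q)}\Big(1-\frac VQ+\frac{\beta V}{Q^2}\Big).\tag{10}$$
*Here $J=\sum_j\theta_j$, $K=k-J$, $Q=K+\sum_j\theta_j^2$ and $V=\sum_j(\theta_j-J/D)^2$. The number $\beta\in[0,|G^\perp|^2]$ does not depend on $\theta$.*

**Proof.** Fix the labels, so that $q=(\theta,1,\dots,1,0,\dots,0)$ and $|q|^2=Q$. Let the columns of $C$ be an orthonormal basis for the vectors of sum zero supported on the first $D$ coordinates, and put $Z=Y^{\mathsf T}C$. The ties are expressed by the $D-1$ equations
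$$\Psi(\theta,Y):=Z^{\mathsf T}\nabla h(-Y^{\mathsf T}q)=0.$$
A zero gives the saddle point exactly when the other losses lie on their prescribed sides of the tied value.

Along the columns of $C$, the derivative of $\Psi$ in $\theta$ is $-Z^{\mathsf T}\Lambda Z$, where $\Lambda=\nabla^2h(-G)$. The derivative in $Y$ is surjective, because $x\ne0$ and $Z$ can be varied freely with $G$ fixed. Applying the coarea formula to the two projections of the manifold $\{\Psi=0\}$ gives the Kac–Rice formula: for Borel $w\ge0$,
$$E\sum_{\theta:\,\Psi=0}w(\theta,Y)=\int E\big\{w\,\det(Z^{\mathsf T}\Lambda Z)\,\big|\,\Psi=0\big\}\,p_\Psi(0)\,d\theta,$$
where $p_\Psi$ is the density of $\Psi(\theta,Y)$. We evaluate it by conditioning first on $G$, which makes $\Psi$ linear in $Y$. Since the saddle point is almost surely unique, expected counts of saddle points are probabilities.

For fixed $q$, the vector $G$ is normal with covariance $Q$ times the identity. Up to a constant, its density is the $N(0,Q)$ density at $S$ multiplied by $Q^{-(n-1)/2}e^{-|G^\perp|^2/(2Q)}$. Given $G$, the vector $s=Yu$ is standard normal conditioned on $q\cdot s=S$. It is independent of $Y^\perp=Y-su^{\mathsf T}$.

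The ties and the order conditions involve only $s$. Use as coordinates the tied value $\tau$ and the differences $r_i=s_i-\tau$ of the other losses. Under the order conditions, $q\cdot s=k\tau+\sum_i[r_i]^+$. The factors involving $s$, together with the density at $S$, thus give the integral of $\rho$ over an orthant, up to a factor depending only on $D$ and $G$. Summing over the choices of the $K$ tail labels gives $W(K)$.

On the ties, $Z=(Y^\perp)^{\mathsf T}C$. The determinant is unaffected by rotating the columns of $C$, so we may take $C^{\mathsf T}q=(\sqrt V,0,\dots,0)$. The columns of $Z$ are then distributed as
$$\frac{\sqrt V}{Q}G^\perp+\sqrt{1-V/Q}\;\xi_1,\quad\xi_2,\quad\dots,\quad\xi_{D-1},$$
with the $\xi_j$ independent and standard normal on $u^\perp$.

Averaged over $\xi_2,\dots,\xi_{D-1}$, the determinant is a positive semidefinite quadratic form in the first column. Its matrix $M$ on $u^\perp$ depends only on $D$ and $G$. The expected determinant is
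$$(1-V/Q)\operatorname{tr}M+(V/Q^2)\,G^\perp\cdot MG^\perp.$$
Values of $G$ with $M=0$ carry no probability. For the others, take $\beta=G^\perp\cdot MG^\perp/\operatorname{tr}M$. □

The factor that moves the split is $W(K)$, and its form does not involve $g$.

**Proposition 10** (drift of the exceedance count). *Fix $\alpha$. Suppose $D=o(N)$ and $S/N\to\Phi'(\tau_\alpha)$. There are positive numbers $F(K)$ such that, uniformly for integers $K\in(k-D,k]$,*
$$F(K)=(1+o(1))N\Phi'(\tau_\alpha)W(K),\qquad\log\frac{F(K)}{F(K-1)}=(c_\alpha+o(1))\frac DN.\tag{11}$$

**Proof.** Let $E_K$ denote expectation under the density $\rho/W(K)$ on $O_K$. Put $m=N-D+1$ and $\bar r=m^{-1}\sum_ir_i$. We first show that
$$E_K|\tau-\tau_\alpha|\to0,\qquad E_K|\tau+\bar r|\to0.\tag{12}$$

Take $m$ independent standard normal variables. Call the $(K+1)$th largest $\sigma_0$, list the others in random order, and set $r_i=\sigma_i-\sigma_0$. With $r_0=0$, this reference law has density proportional to $\exp\{-\frac12\sum_{i\ge0}(r_i-\bar r)^2\}$ on $O_K$. The law defining $E_K$ is obtained from it by reweighting with
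$$w=\exp\Big\{-\frac{D-1}2\tau^2-\frac m2(\tau+\bar r)^2\Big\}\le1.$$

Under the reference law, we have in probability
$$\sigma_0\to\tau_\alpha,\qquad\bar r\to-\tau_\alpha,\qquad\frac1N\sum_i[r_i]^+\to\Phi'(\tau_\alpha)-(1-\alpha)\tau_\alpha.$$
Hence $\tau\to\tau_\alpha$ and $\tau+\bar r\to0$. Since $D=o(N)$, it follows that $E\{w\}=e^{-o(N)}$. Deviations of any fixed size from these limits have probability $O(e^{-cN})$ for some $c>0$, by Chernoff bounds. The second moments of $\tau$ and $\bar r$ grow at most polynomially. The Cauchy–Schwarz inequality now gives (12), uniformly in $K$.

Define $F(K)$ as the sum over $i$ of the integrals of $\rho$ over the set where $r_i=0$ and exactly $K$ other coordinates are positive. A negative coordinate enters $\rho$ only through the factor $e^{-(\tau+r_i)^2/2}$. Integrating it out gives
$$F(K)=W(K)\,(N-D-K)\,E_K\{\Phi'(\tau)/\Phi(\tau)\}.$$
Because $\Phi'/\Phi$ is Lipschitz, (12) yields the first assertion of (11).

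Next integrate $\sum_i\partial\rho/\partial r_i$ over $O_K$. The negative coordinates contribute the boundary term $F(K)$, and the positive ones contribute $-F(K-1)$. On $O_K$ we have $\sum_i\partial\tau/\partial r_i=-K/k$. Therefore
$$F(K)-F(K-1)=W(K)\,E_K\Big\{D\tau-\frac Jk\big[(D-1)\tau+m(\tau+\bar r)\big]\Big\}.$$
By (12) and $J\le D$, the right side is $W(K)D(\tau_\alpha+o(1))$. Dividing by $F(K)$ gives the second assertion. □

**Theorem 11** (distance from the Eulerian law). *Fix $\alpha\in(\frac12,1)$ and let $n=o(N)$. In problem (2), let $g$ be admissible and let the scenarios be normal with nonsingular covariance. The function $g$, the mean and the covariance may depend arbitrarily on $N$. Then*
$$\Delta_N=E\Big\{2\Phi\Big(\frac{c_\alpha}{4\sqrt3}\,\frac{D^{3/2}}N\Big)-1\Big\}+o(1).\tag{13}$$

**Proof.** We begin by reducing to the setting of Proposition 9. The mean can be absorbed into $g$, and the covariance removed by a linear change of $x$.

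The conjugate $h$ is Lipschitz, so mollification approximates it uniformly by smooth convex functions. Their conjugates approximate $kg$ uniformly and have the same domain. For fixed $N$, the resulting saddle points converge almost surely to the unique original one. Strict inequalities between losses persist, and so do weights strictly between $0$ and $1$. By Proposition 3, the pair $(D,J)$ is eventually unchanged. We may thus assume that $h$ is smooth.

Next we locate $G$. For a fixed unit vector $e$, the quantity $k\phi_\alpha(e)$ is a $\sqrt k$-Lipschitz function of the standard normal vector $Ye$. Its mean is $N(\Phi'(\tau_\alpha)+o(1))$. Apply Gaussian concentration on a $\delta$-net of the sphere having at most $(3/\delta)^n=e^{o(N)}$ points, and extend to the sphere by sublinearity. This gives
$$\sup_{|e|=1}\big|k\phi_\alpha(e)/N-\Phi'(\tau_\alpha)\big|\to0\quad\text{in probability}.\tag{14}$$
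We have $S=k\phi_\alpha(u)$ and $|G|\le\sup_{|e|=1}k\phi_\alpha(e)$. Outside a set of values of $G$ having probability $o(1)$, therefore,
$$S/N=\Phi'(\tau_\alpha)+o(1),\qquad|G^\perp|=o(N).\tag{15}$$

Conditioning on (15) changes both sides of (13) by $o(1)$. It suffices to take any sequence $D=D_N\le n$ and show that the distance between the conditional laws of $J$ and $J^*$ is
$$2\Phi(a_N/2)-1+o(1),\qquad\text{where}\quad a_N=\frac{c_\alpha D^{3/2}}{\sqrt{12}\,N}.$$
The case $D=1$ is trivial. All estimates below are uniform over $G$ satisfying (15).

Put $T=\sum_j\theta_j(1-\theta_j)\in[0,D/4]$, so that $Q=k-T$. Write the middle factor of (10) as
$$Q^{-(n-1)/2}e^{-|G^\perp|^2/(2Q)}=e^{\chi(T)}.$$
From (15) and $n=o(N)$ we get $\chi'=o(1)$ and $\chi''=o(1/N)$.

Let $\pi_t$ be the law on $(0,1)$ with density proportional to $e^{ts(1-s)}$, and let $m_t$ be the mean of $s(1-s)$ under it. By continuity there is a $t=o(1)$ with $t=\chi'(Dm_t)$. Taylor's formula gives
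$$\chi(T)=\text{const}+tT+o(1/N)(T-Dm_t)^2.$$
The law $\pi_t$ has mean exactly $\frac12$ and variance $\frac1{12}+o(1)$.

Let $P^\circ$ be the law on $\Theta_D$ whose first $D-1$ coordinates are independent with law $\pi_t$. By (10) and (11), the conditional density of $\theta$ with respect to $P^\circ$ is proportional to $F(K)\,\Xi$, where
$$\Xi=(1+o(1))\,e^{o(1/N)(T-Dm_t)^2}\;\frac{1+\beta'V}{1+\beta'D/12},\qquad\beta'=\beta/k^2=o(1).$$

We claim that $\Xi\to1$ in $L^2(P^\circ)$. The exponential tends to $1$ in every $L^p$ with $p<\infty$, by Hoeffding's inequality and $D\le N$. The last fraction is at most $3$, since $V\le D/4$. It tends to $1$ in probability, because $\beta'\to0$ covers bounded $D$, and $V/D\to\frac1{12}$ covers $D\to\infty$.

Passing to subsequences, we have three cases.

*Case 1: $D$ is bounded.* By (11), $F(K)$ is constant up to a factor $1+o(1)$. Also $P^\circ$ approaches the law of $\theta^*$ in total variation. The distance tends to $0$, as does $a_N$.

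*Case 2: $D\to\infty$ and $a_N\to a<\infty$.* Put $\xi=(D/2-J)/\sqrt{D/12}$. Under both $P^\circ$ and the law of $\theta^*$, this variable is uniformly sub-Gaussian and asymptotically standard normal. Its two laws are moreover within $o(1)$ in total variation. Indeed, $J$ is a function of $\theta_1+\dots+\theta_{D-1}$, and the local limit theorem applies uniformly to densities on $(0,1)$ bounded by $2$.

By (11), $F(K)$ is proportional to $\exp\{(a+o(1))\xi+o(1)\}$. The conditional law of $J$ is consequently within $o(1)$ of the Eulerian law reweighted by $e^{a\xi-a^2/2}$. This approximation does not depend on $G$, so it survives averaging over $G$. The distance tends to that between $N(a,1)$ and $N(0,1)$, which is $2\Phi(a/2)-1$.

*Case 3: $a_N\to\infty$.* Define $\xi$ as before and fix $b>0$. By (11), every value of $F(K)$ on $\{\xi\ge b+1\}$ exceeds every value on $\{\xi\le b\}$ by a factor tending to infinity. The first event has $P^\circ$-probability bounded away from zero, and $\Xi\to1$ in $L^1(P^\circ)$. The conditional probability of $\{\xi\le b\}$ therefore tends to $0$, uniformly in $G$. Its Eulerian probability tends to $\Phi(b)$. Since $b$ is arbitrary, the distance tends to $1$. □

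**Corollary 12** (sharp threshold). *Under the assumptions of Theorem 11, $\Delta_N\to0$ if and only if $D/N^{2/3}\to0$ in probability. The convergence holds uniformly over all these problems if and only if $n=o(N^{2/3})$.*

**Proof.** The first assertion follows from (13), since $c_\alpha>0$. Sufficiency in the second follows from $D\le n$.

For necessity, take standard normal scenarios and let $g$ be the indicator function of
$$\Big\{x\;\Big|\;\sum_jx_j=1,\ |x|\le2/\sqrt n\Big\}.$$
By (14), the norm constraint is inactive with probability tending to one. In that event (6) gives $D=n$. □

Case 2 also shows how the law first fails. When $D\to\infty$ with $D=O(N^{2/3})$, the split is approximately normal with variance $D/12$, but its center moves from $D/2$ to $D/2-c_\alpha D^2/(12N)$. The optimized CVaR thus drifts toward $\mathrm{CVaR}^+$. We do not know whether the same threshold holds for other scenario distributions.

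## 5 An Example of Index Tracking

The replication problem in [13, Section 5] has the form (7), once a constant in the loss is absorbed into $b$ and $\omega_1$. There $N=600$ and $\alpha=0.9$, so $k=60$. The reported solution has $D=14$ and $K=54$. Hence $J=6$ and $\lambda_\alpha=0.1$. Formula (3) gives $\frac6{14}\cdot\frac{68}{60}\approx0.486$, in agreement with the three CVaR values reported there.

Nondegenerate weights would allow any split from 1 to 13. The Eulerian law (5) is much more concentrated, as Table 1 shows.

| $j$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $P\{J^*=j\}$ | 0.007 | 0.068 | 0.242 | 0.365 | 0.242 | 0.068 | 0.007 |

Table 1: The Eulerian law for an atom of 14 scenarios and integer $k$.

The values 6, 7 and 8 carry about 85% of the probability, and the observed split is among them. The data in [13] are consecutive daily prices, which are not independent, so this comparison illustrates Theorem 6 without testing it. The table itself uses only the size of the atom and the integrality of $k$.

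## References

[1] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[2] Y. Bai, S. Mei, H. Wang and C. Xiong, Understanding the under-coverage bias in uncertainty estimation, *Advances in Neural Information Processing Systems* 34 (2021).

[3] G. W. Bassett, R. Koenker and G. Kordas, Pessimistic portfolio allocation and Choquet expected utility, *Journal of Financial Econometrics* 2 (2004), 477–492.

[4] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[5] G. Franguridi, B. Gafarov and K. Wüthrich, *Conditional quantile estimators: a small sample theory*, arXiv:2011.03073, version of April 2021.

[6] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete and Computational Geometry* 25 (2001), 569–590.

[7] I. Gibbs, J. J. Cherian and E. J. Candès, *Correcting the coverage bias of quantile regression*, arXiv:2511.00820 (2025).

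[8] S. Janson, Euler–Frobenius numbers and rounding, *Online Journal of Analytic Combinatorics* 8 (2013).

[9] K. Knight, Asymptotics of the regression quantile basic solution under misspecification, *Applications of Mathematics* 53 (2008), 223–234.

[10] R. Koenker and G. Bassett, Regression quantiles, *Econometrica* 46 (1978), 33–50.

[11] F. A. Ramponi and M. C. Campi, Expected shortfall: heuristics and certificates, *European Journal of Operational Research* 267 (2018), 1003–1013.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance* 26 (2002), 1443–1471.

[14] S. Tanny, A probabilistic interpretation of Eulerian numbers, *Duke Mathematical Journal* 40 (1973), 717–722.
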